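\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\Bn}{\mathbb B_n}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbf P}
\newcommand{\conv}{\operatorname{conv}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Capacity of linear correctors:\\ a sharp general stochastic separation theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An error of an Artificial Intelligence (AI) system can be repaired without retraining if a hyperplane cuts it off from the other data. The general stochastic separation theorem of Gorban, Golubkov, Grechuk, Mirkes and Tyukin provides such hyperplanes for all points of a sample of size $ab^n$ in $\R^n$, with some $b\le1.05$. Its only assumption is the SMeared Absolute Continuity (SmAC) condition with constants $A,B,C$.

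We find how many points this condition really allows. For $r=A/B<1$ the optimal base is $b=\min\{1/B,\sqrt{1+r^2}\}$. The largest admissible sample has order $n^{3/(2+2r^2)}(1+r^2)^{n/2}$ if $A^2+B^2<1$, and order $B^{-n}$ otherwise. For arbitrarily dependent points we determine this size up to a factor smaller than $e$ in the first case, and asymptotically exactly in the second. For independent points, which need not be identically distributed, we obtain the exact limit of the worst-case probability of failure in both cases.
\end{abstract}

\section{Introduction}

\subsection{Correctors and linear separability}

Any AI system in service will give some wrong answers, and retraining it after each of them is too expensive. A \emph{corrector} \cite{GGGMT} is a small external device that recognises the situation in which an error occurred and overrides the answer. Let situations be represented by points $x_1,\dots,x_M\in\R^n$, and let recognition be done by a linear functional. Each situation can be corrected without disturbing the others exactly when no point lies in the convex hull of the rest. The capacity of linear correctors is therefore the largest $M$ for which this event is likely.

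\subsection{The general separation theorem and its sharp form}

The SmAC condition of \cite{GGGMT} allows the points to be dependent and differently distributed. It asks that each point, given the others, has probability at most $CB^n$ of leaving the unit ball or of falling into a prescribed convex set of relative volume $A^n$. Theorem~2 of \cite{GGGMT} gives linear separability with probability $1-\delta$ for
\begin{equation}\label{old}
M\le a\,b_0^{\,n},\qquad b_0=\min\{1.05,\ 1/B,\ e^{A^2/9}\},
\end{equation}
where $a\le\delta/(2C)$ is not explicit. That theorem is worded for i.i.d.\ points, but it is intended for the whole class and is quoted in this generality in \cite[Theorem 2.9]{OneShot}. We know of no later improvement of \eqref{old} for this class.

Put $r=A/B$. Define the \emph{critical size} $M_n$ and the exponent $\kappa$ by
\begin{equation}\label{crit}
\begin{aligned}
M_n&=C^{-\frac{r^2}{1+r^2}}\left(\frac{\sqrt{2\pi}\,r\,n^{3/2}}{e(1+r^2)}\right)^{\frac1{1+r^2}}(1+r^2)^{n/2},&\kappa&=1+\frac1{r^2},&&\text{if }A^2+B^2<1,\\
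M_n&=C^{-1}B^{-n},&\kappa&=1,&&\text{if }A^2+B^2\ge1.
\end{aligned}
\end{equation}
Our main result is Theorem~\ref{th:main}. Let $A<B$ and $M\sim\tau M_n$. Then the largest probability that $M$ independent SmAC points are not linearly separable tends to
\[
1-\exp(-\tau^\kappa).
\]
Under arbitrary dependence it is asymptotically at most $1-\exp(-e^{\kappa-1}\tau^\kappa)$. Thus no dependence compatible with the SmAC condition can lower the capacity by more than a factor $e$.

\subsection{The contents of this paper}

Sec.~\ref{s:pre} contains definitions and estimates for spherical caps. In Sec.~\ref{s:base} we replace \eqref{old} by an explicit bound with the optimal base, valid in every dimension $n\ge2$. Sec.~\ref{s:dep} adds the correct power of $n$ for dependent data, and Sec.~\ref{s:ind} the correct constant for independent data. In Sec.~\ref{s:sharp} we construct the least separable distributions and complete the proof of the main theorem.

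\subsection{Historical context}

B\'ar\'any and F\"uredi \cite{BF} showed that $2^{n/2}n^{-\varepsilon}$ uniform points in a ball are linearly separable with high probability, while $2^{n/2}n^{3/4+\varepsilon}$ points are not. Sidorov \cite{Sid} treated spherical layers. Donoho and Tanner \cite{DT} asked which distributions behave like the Gaussian one in such problems, and the SmAC condition was proposed in reply.

Much of the later work concerns Fisher's discriminant. Optimal bounds for many particular families are given in \cite{GGT}. For dependent points whose conditional densities are at most $Cr^{-n}$ times the uniform density in the ball, \cite[Corollary 1]{GGT} gives Fisher separability with base $\sqrt{2r}$, provided that $r>1/2$. Our base for linear separability of this class is $\sqrt{1+r^2}$, for every $r\in(0,1]$. The recent paper \cite{OneShot} characterises exponential separability of i.i.d.\ samples by half-space depth and proves it for log-concave distributions.

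Several of our tools have a history. Estimate \eqref{old} rests on the volume bound of \cite{BF2}. We use Urysohn's inequality instead, which is a standard way to bound the volume of a polytope. The body with restricted barycentric weights in Proposition~\ref{p:poly} is a Euclidean variant of the reduced convex hull of \cite{BB}. The factor $n$ that it gains resembles the one in the covering bound of \cite{CFR}.

The bodies $Z_t$ in Sec.~\ref{s:ind} are zonoid trimmed regions \cite{KM}. Lift-zonotope identities for random polytopes appear in \cite{Aiger,Mono}. Proposition~\ref{p:poisson} is a Poisson identity of the same kind. We prove it for completeness and do not claim it as new. Volumes of rotation invariant random polytopes in high dimension are studied in \cite{BKT}, and the volume-weighted facet distribution of Sec.~\ref{s:sharp} is also used in \cite{GHK}.

\section{Separability and spherical caps in high dimension: preliminaries}\label{s:pre}

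Throughout, $n\ge2$, $(x,y)$ is the inner product, $\Bn$ is the closed unit ball, $V_n$ is Lebesgue measure, and $v(S)=V_n(S)/V_n(\Bn)$. The uniform probability measure on the unit sphere is $\sigma$. For a compact convex set $K$ with support function $H_K$, Urysohn's inequality \cite{Sch} states that
\begin{equation}\label{ury}
v(K)^{1/n}\le\int H_K\,d\sigma .
\end{equation}

\begin{definition}
Points $x_1,\dots,x_M$ are \emph{linearly separable} if $x_i\notin\conv\{x_j:j\ne i\}$ for every $i$.
\end{definition}

Coinciding points count as a failure. This only strengthens our positive results, and our examples do not use it.

\begin{definition}[\cite{GGGMT}]
Random points $x_1,\dots,x_M\in\R^n$ satisfy the \emph{SmAC condition} with constants $A>0$, $B\in(0,1)$, $C>0$ if, for every $i$, every convex $S$ with $v(S)\le A^n$ and all points $y_j$,
\[
\Pp(x_i\in\Bn\setminus S\mid x_j=y_j,\ j\ne i)\ge1-CB^n .
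\]
\end{definition}

The constants $A,B,C$ are fixed from now on, and $r=A/B$. All limits are taken as $n\to\infty$.

\begin{lemma}\label{l:slice}
For SmAC points and every compact convex set $S$,
\[
\Pp(x_i\notin\Bn\setminus S\mid x_j=y_j,\ j\ne i)\le p(S):=C\bigl(B^n+r^{-n}v(S)\bigr).
\]
\end{lemma}
\begin{proof}
Cut $S$ by parallel hyperplanes into $\lfloor v(S)/A^n\rfloor+1$ convex pieces of equal volume, and add the bounds for the pieces.
\end{proof}

Taking $S=\Bn$ shows that for $A>B$ there are no SmAC points in high dimension. So we assume $0<A\le B<1$.

Let $u$ be the first coordinate of a point $\theta$ with law $\sigma$, and let $\Phi(h)=\Pp(u>h)$. For $x\in\Bn$ and $h\ge0$ we have $\Pp((x,\theta)>h)\le\Phi(h)$. The density of $u$ is $c_n(1-t^2)^{(n-3)/2}$, where $c_n\sim\sqrt{n/(2\pi)}$. Integration by parts gives the standard estimate
\begin{equation}\label{cap}
\Phi(h)\le\frac{c_n(1-h^2)^{(n-1)/2}}{(n-1)h},\qquad 0<h<1,
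\end{equation}
in which the ratio of the two sides tends to $1$ uniformly on compact subsets of $(0,1)$.

We say that a sequence $m=m(n)$ \emph{has base} $b>1$ if $m=wb^n$ with $|\log w|=O(\log n)$. For such a sequence define $s$, $k$, $h_n$ and $W(m)$ by
\[
s=\sqrt{1-b^{-2}},\qquad k=\frac1{b^2-1}=\frac{1-s^2}{s^2},\qquad m\Phi(h_n)=n,\qquad W(m)=e^kh_n^n .
\]

\begin{lemma}\label{l:cap}
Let $m$ have base $b$. Then
\begin{itemize}
\item[(a)] $h_n\to s$ and $W(m)\sim s^n\Bigl(\dfrac{ewb}{s\sqrt{2\pi}\,n^{3/2}}\Bigr)^k$; in particular, $W(m')\sim W(m)$ if $m'\sim m$;
\item[(b)] $m\Phi\bigl(h_n(1+ky/n)\bigr)/n\to e^{-y}$, uniformly for bounded $y$;
\item[(c)] $m\E(u-h_n)_+\sim kh_n$ and $m\E(u-h_n)_+^2\sim2k^2h_n^2/n$.
\end{itemize}
\end{lemma}
\begin{proof}
We have $1-s^2(1+ky/n)^2=b^{-2}(1-2y/n+O(y^2/n^2))$. Hence, uniformly for $|y|=O(\log n)$,
\[
m\Phi\bigl(s(1+ky/n)\bigr)\sim\frac{wb\,e^{-y}}{s\sqrt{2\pi n}} .
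\]
So $h_n=s(1+ky_n/n)$ with $e^{y_n}\sim wb/(s\sqrt{2\pi}\,n^{3/2})$, and (a) and (b) follow. By \eqref{cap}, for large $n$ the expression in (b) is at most $2e^{-y/2}$ for all $y\ge0$. Now (c) follows by dominated convergence from $\E(u-h)_+=\int_h^\infty\Phi(t)\,dt$ and $\E(u-h)_+^2=2\int_h^\infty(t-h)\Phi(t)\,dt$.
\end{proof}

\section{General stochastic separation theorem with the optimal base}\label{s:base}

Let $V(n,M)$ be the maximum of $v(\conv\{y_1,\dots,y_M\})$ over $y_1,\dots,y_M\in\Bn$.

\begin{proposition}\label{p:base}
For all $n\ge2$ and $M\ge1$, we have $V(n,M)\le\bigl(1-M^{-2/(n-1)}\bigr)^{n/2}$.
\end{proposition}
\begin{proof}
Let $\omega=\E\max_i(y_i,\theta)\in[0,1)$ and $\Lambda(t)=\log\E e^{tu}$. The function $\Lambda$ is even and convex, so $\E e^{t(y_i,\theta)}\le e^{\Lambda(t)}$. Jensen's inequality gives $t\omega-\Lambda(t)\le\log M$ for $t\ge0$.

Write $\E_t$ for the expectation with weight $e^{tu-\Lambda(t)}$. The derivative of $(1-u^2)^{(n-1)/2}e^{tu}$ has zero integral over $[-1,1]$, so $t\,\E_t(1-u^2)=(n-1)\E_tu$. Since $\E_tu=\Lambda'(t)$ and $\E_tu^2\ge(\E_tu)^2$, the inverse $t(z)$ of $\Lambda'$ satisfies $t(z)\ge(n-1)z/(1-z^2)$ on $[0,1)$. Therefore
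\[
\log M\ge\sup_{t\ge0}\bigl(t\omega-\Lambda(t)\bigr)=\int_0^\omega t(z)\,dz\ge-\frac{n-1}2\log(1-\omega^2).
\]
Solve for $\omega$ and apply \eqref{ury}.
\end{proof}

\begin{theorem}\label{th:base}
Let $x_1,\dots,x_M\in\R^n$ satisfy the SmAC condition, and let $\delta>0$. The points are linearly separable with probability at least $1-\delta$ whenever $M\le ab^n$, where
\[
b=\min\bigl\{1/B,\ \sqrt{1+r^2}\bigr\},\qquad a=\min\{1/b,\ \delta/(2C)\}.
\]
\end{theorem}
\begin{proof}
Let $S_i$ be the convex hull of those $x_j$, $j\ne i$, that lie in $\Bn$. If separability fails, then $x_i\notin\Bn\setminus S_i$ for some $i$. Since $M\le b^{n-1}$ and $b^2-1\le r^2$, Proposition~\ref{p:base} gives $v(S_i)\le(1-b^{-2})^{n/2}\le(r/b)^n$. By Lemma~\ref{l:slice}, the probability of failure is at most $MC(B^n+b^{-n})\le2aC\le\delta$.
\end{proof}

\begin{example}[Bounded densities and perturbed data]
Suppose that each point, given the others, lies in $\Bn$ and has density at most $Cr^{-n}/V_n(\Bn)$. The SmAC condition then holds with any $B\in(0,1)$ and $A=rB$, so we may take $b=\sqrt{1+r^2}$. In \eqref{old} the base is at most $e^{r^2/9}$.

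For instance, perturb arbitrary points of norm at most $1/2$ independently and uniformly within distance $1/2$, as in \cite[Example 2]{GGGMT}. Here $r=1/2$ and $C=1$. For $n=500$ and $\delta=0.01$, Theorem~\ref{th:base} allows $8\cdot10^{21}$ points, while \eqref{old} allows fewer than $6000$.
\end{example}

\section{The critical sample size for dependent data}\label{s:dep}

The mean width of a polytope depends on one extreme vertex in each direction. A typical point of the polytope, however, spreads its barycentric weight over about $n$ vertices. The next estimate exploits this difference.

\begin{proposition}\label{p:poly}
If $M$ has base $b$, then $V(n,M)\le(1+o(1))\,e^kW(M)$.
\end{proposition}
\begin{proof}
The barycentric coordinates $\lambda_0,\dots,\lambda_n$ of a uniform point in an $n$-simplex are distributed as i.i.d.\ exponential variables divided by their sum. By the law of large numbers, there are $\varepsilon_n\to0$ such that $n\sum\lambda_j^2\le2+\varepsilon_n$ with probability at least $1-\varepsilon_n$.

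Let $P=\conv\{y_1,\dots,y_M\}\subset\Bn$ have positive volume. Consider the compact convex set
\[
K=\Bigl\{\sum_{i=1}^M\lambda_iy_i:\ \lambda_i\ge0,\ \sum_i\lambda_i=1,\ \sum_i\lambda_i^2\le\frac{2+\varepsilon_n}n\Bigr\}.
\]
Triangulate $P$ without new vertices. The set $K$ contains at least the fraction $1-\varepsilon_n$ of each simplex, so $v(K)\ge(1-\varepsilon_n)v(P)$. By the Cauchy--Schwarz inequality,
\[
H_K(\theta)\le h_n+\Bigl(\frac{2+\varepsilon_n}n\sum_i\bigl((y_i,\theta)-h_n\bigr)_+^2\Bigr)^{1/2}.
\]
Now \eqref{ury}, Jensen's inequality and Lemma~\ref{l:cap}(c) give $v(K)^{1/n}\le h_n\bigl(1+(2k+o(1))/n\bigr)$. Hence $v(P)\le(1+o(1))e^{2k}h_n^n$, uniformly in $P$.
\end{proof}

A union bound is too crude when the probability of failure does not tend to zero. Random deletion of a few points gives a bound of Poisson type without any independence.

\begin{proposition}\label{p:thin}
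Let $x_1,\dots,x_M$ satisfy the SmAC condition. Let $S$ be the convex hull of those that lie in $\Bn$, and let $p^*=C(B^n+r^{-n}V(n,M))$. Then
\[
\Pp(\text{linearly separable})\ge\exp\bigl(-(1+n^2p^*)\,M\,\E p(S)\bigr)-\frac{n+2}{n^2}.
\]
\end{proposition}
\begin{proof}
Delete each index with probability $\varepsilon=n^{-2}$, independently of everything else. Let $J$ be the set of retained indices, and write $x_I=(x_i)_{i\in I}$. By Carath\'eodory's theorem, a non-separable family has a non-separable subfamily of at most $n+2$ points. Hence
\begin{equation}\label{cara}
\Pp(\text{linearly separable})\ge\Pp(x_J\text{ is separable})-(n+2)\varepsilon .
\end{equation}

For $I\subset\{1,\dots,M\}$, let $S_I=\conv x_I$, and let $G_I$ be the event that $x_I$ is separable and lies in $\Bn$. Let $F_I$ be the event that $G_I$ holds, $I\subset J$, and $x_j\notin\Bn\setminus S_I$ for all $j\in J\setminus I$.

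Condition on $x_I$, which fixes $S_I$. If a set $D$ of indices is disjoint from $I$, repeated use of Lemma~\ref{l:slice} shows that the event $\{x_j\notin\Bn\setminus S_I\text{ for all }j\in D\}$ has probability at most $p(S_I)^{|D|}$. Summing over $D=J\setminus I$, we obtain
\[
\Pp(F_I\mid x_I)\le1_{G_I}(1-\varepsilon)^{|I|}\bigl(\varepsilon+p(S_I)\bigr)^{M-|I|}\le1_{G_I}\,\Pp(J=I)\,e^{(M-|I|)p(S_I)/\varepsilon}.
\]
Consequently,
\[
\Pp(x_J\text{ is separable})\ge\sum_I\Pp(J=I)\Pp(G_I)\ge\E\sum_I1_{F_I}\,e^{-(M-|I|)p(S_I)/\varepsilon}.
\]

Let $S'$ be the convex hull of the retained points in $\Bn$. Form $I^*$ by choosing the least retained index at each vertex of $S'$. Then $F_{I^*}$ holds and $S_{I^*}=S'$. Keep only this term and apply Jensen's inequality:
\[
\Pp(x_J\text{ is separable})\ge\exp\Bigl(-\frac1\varepsilon\sum_{j=1}^M\E\bigl[p(S')1_{\{j\notin I^*\}}\bigr]\Bigr).
\]

Let $S'_j$ be defined like $S'$, but without the index $j$. If $j\notin I^*$, then $S'=S'_j$, and either $j$ is deleted or $x_j\notin\Bn\setminus S'_j$. Given the other points and the other deletions, this alternative has probability at most $\varepsilon+p^*$. Since $S'_j\subset S$, each expectation in the sum is at most $(\varepsilon+p^*)\E p(S)$. Together with \eqref{cara}, this proves the claim.
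\end{proof}

Suppose that $M\sim\tau M_n$ with $0<\tau<\infty$. Then $M$ has the base $b$ of Theorem~\ref{th:base}, and
\begin{equation}\label{limits}
\bigl(MCB^n,\ MCr^{-n}W(M)\bigr)\longrightarrow
\begin{cases}(0,\tau^\kappa),&A^2+B^2<1,\\(\tau,0),&A^2+B^2\ge1.\end{cases}
\end{equation}
Indeed, in the first case $b=\sqrt{1+r^2}<1/B$, $s=r/b$ and $k=r^{-2}=\kappa-1$. By Lemma~\ref{l:cap}(a) and \eqref{crit},
\[
MCr^{-n}W(M)\sim Cw\Bigl(\frac{ew(1+r^2)}{r\sqrt{2\pi}\,n^{3/2}}\Bigr)^k=(M/M_n)^\kappa .
\]
In the second case $b=1/B$, $w$ is bounded and $s=\sqrt{1-B^2}\le A$. The same lemma gives $W(M)=o(A^n)$, as required.

\begin{theorem}\label{th:dep}
Let $M\sim\tau M_n$. Any $M$ points satisfying the SmAC condition are linearly separable with probability at least $\exp(-e^{\kappa-1}\tau^\kappa)-o(1)$, uniformly over their joint distribution.
\end{theorem}
\begin{proof}
Proposition~\ref{p:poly} and \eqref{limits} give $Mp^*\le e^{\kappa-1}\tau^\kappa+o(1)$ in both cases. In particular, $n^2p^*\to0$. Apply Proposition~\ref{p:thin} with $p(S)\le p^*$.
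\end{proof}

\section{Separation theorem for independent, not identically distributed data}\label{s:ind}

\subsection{Poisson polytopes}

Let $\nu$ be a finite measure with compact support. Denote by $\Pi_\nu$ the convex hull of the origin and a Poisson process with intensity $\nu$. For $t>0$ define the compact convex sets
\[
K_t=\Bigl\{\int xg(x)\,d\nu:\ 0\le g\le1,\ \int g\,d\nu\le t\Bigr\},\qquad Z_t=K_t/t .
\]
Their support functions are given by
\begin{equation}\label{supp}
H_{Z_t}(\theta)=\min_{h\ge0}\Bigl[h+\frac1t\int\bigl((x,\theta)-h\bigr)_+\,d\nu\Bigr].
\end{equation}
The upper bound follows from $g(x)(x,\theta)\le g(x)h+((x,\theta)-h)_+$. It is attained when $g$ selects the largest positive values of $(x,\theta)$, up to total mass $t$. Below, $T$ is a random variable with the gamma density $t^ne^{-t}/n!$.

\begin{proposition}\label{p:poisson}
$\E v(\Pi_\nu)=\E v(Z_T)$.
\end{proposition}
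\begin{proof}
First let $\nu$ have a density $\rho$ that is either continuous, or constant on a spherical layer and zero elsewhere. Put
\[
L_z=\{x:(x,z)=1\},\qquad q(z)=\nu\{x:(x,z)>1\},\qquad\psi(z)=\int\bigl((x,z)-1\bigr)_+\,d\nu .
\]
The function $\psi$ is convex, is of class $C^2$ and vanishes near $0$. Its derivatives are
\[
\nabla\psi(z)=\int_{(x,z)>1}x\,d\nu,\qquad\nabla^2\psi(z)=\frac1{\|z\|}\int_{L_z}xx^\top\rho(x)\,dx .
\]

Almost surely, up to a null set, $\Pi_\nu$ is tiled by the simplices $\conv\{0,x_1,\dots,x_n\}$, where $x_1,\dots,x_n$ are points of the process spanning a hyperplane $L_z$ with no point beyond it. We use the Slivnyak--Mecke and affine Blaschke--Petkantschin formulas \cite{SW}. In the parameter $z$, the latter says that Lebesgue measure on $(\R^n)^n$ equals $|\det(x_1,\dots,x_n)|\,\|z\|^{-n}\,dz$ times Lebesgue measure on $L_z^n$. Hence
\begin{equation}\label{facet}
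\begin{aligned}
\E V_n(\Pi_\nu)&=\frac1{(n!)^2}\int\frac{e^{-q(z)}}{\|z\|^n}\int_{L_z^n}\det(x_1,\dots,x_n)^2\prod_i\rho(x_i)\,dx_i\ dz\\
&=\frac1{n!}\int e^{-q(z)}\det\nabla^2\psi(z)\,dz ,
\end{aligned}
\end{equation}
where the last step is the Cauchy--Binet formula. We claim that
\begin{equation}\label{MA}
\int_{\{q\le t\}}\det\nabla^2\psi\,dz=V_n(K_t).
\end{equation}

By convexity, $\nabla\psi$ is injective on $\{\det\nabla^2\psi>0\}$. By Sard's theorem, it maps the complement to a null set. So the left side of \eqref{MA} is the volume of $\nabla\psi(\{q\le t\})$, which is a subset of $K_t$. Conversely, $(y,z)-\psi(z)\le t$ for all $y\in K_t$ and all $z$. If $y$ is interior to $K_t$, this function of $z$ therefore tends to $-\infty$ at infinity. At its maximum, $y=\nabla\psi(z)$ and $q(z)=(y,z)-\psi(z)\le t$. This proves \eqref{MA}.

Substituting $e^{-q}=\int_q^\infty e^{-t}dt$ in \eqref{facet} gives $\E V_n(\Pi_\nu)=\frac1{n!}\int_0^\infty e^{-t}V_n(K_t)\,dt$, which is the assertion.

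A general $\nu$ can be convolved with a continuous probability density supported in $\varepsilon\Bn$. This moves each Poisson point by at most $\varepsilon$, and it changes \eqref{supp} by at most $\varepsilon\nu(\R^n)/t$. Let $\varepsilon\to0$ and use continuity of volume and bounded convergence.
\end{proof}

\begin{lemma}\label{l:gamma}
Let $m$ have base $b$. Suppose that $0\le R(t)\le\min\{1,\ h_n(1+k_n/t+\varepsilon_n/n)\}$ for all $t>0$, where $k_n\to k$ and $\varepsilon_n\to0$. Then $\E R(T)^n\le(1+o(1))W(m)$. Moreover, for every $\gamma\in(0,1)$, the ratio $\E[R(T)^n;\,T<\gamma n]/h_n^n$ is exponentially small.
\end{lemma}
\begin{proof}
The Chernoff bound gives $\Pp(T<\gamma n)\le(\gamma e^{1-\gamma})^n$. Choose $\gamma_0>0$ with $e\gamma_0<s/2$. On $\{T<\gamma_0n\}$ use $R\le1$, and on $\{\gamma_0n\le T<\gamma n\}$ use $R(T)^n=O(h_n^n)$. This proves the second claim. On $\{T\ge\gamma n\}$ we have $R(T)^n\le h_n^ne^{k/\gamma+o(1)}$. Letting $\gamma\to1$ proves the first.
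\end{proof}

\subsection{Comparison with a Poisson polytope}

Replacing one point by a Poisson number of its copies can reduce the mean volume, as a deterministic point shows. We prevent this by adding a fixed convex set, the \emph{core}, to the sample. The SmAC condition makes the core too narrow to affect the estimate.

\begin{proposition}\label{p:ind}
Let $M$ have base $b$, and let $x_1,\dots,x_M$ be independent SmAC points. Let $S$ be the convex hull of those that lie in $\Bn$. Then $\E v(S)\le(1+o(1))W(M)$, uniformly over their distributions.
\end{proposition}
\begin{proof}
Let $\mu_i$ be the restriction of the law of $x_i$ to $\Bn$. Put $m=M/(1-1/n)$, and let $h_n$ correspond to $m$. The core $Y\subset\Bn$ is the closed convex hull of $0$ and all barycentres $\mu_i(D)^{-1}\int_Dx\,d\mu_i$, where $1\le i\le M$ and $D$ is a Borel set with $\mu_i(D)\ge1/n$.

\emph{Step 1: replacement.} Let $Q\supset Y$ be compact and convex, and let $y\notin Q$. The set
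\[
D=\{x\in\Bn:y\in\conv(Q\cup\{x\})\}=\Bn\cap\{y+t(y-y'):t\ge0,\ y'\in Q\}
\]
is closed, convex and disjoint from $Q$. If $\mu_i(D)\ge1/n$, its barycentre would lie in both $D$ and $Y$, which is impossible. So $\mu_i(D)<1/n$, and the inequality $1-e^{-z}\ge z/(1+z)$ gives
\[
\mu_i(D)\le1-\exp\Bigl(-\frac{\mu_i(D)}{1-1/n}\Bigr).
\]
Thus $y$ is at least as likely to be covered after adding to $Q$ a Poisson process with intensity $\mu_i/(1-1/n)$ as after adding $\{x_i\}\cap\Bn$. Replace the points one at a time by such independent processes, taking for $Q$ the convex hull of $Y$ and all the other current points. Integration over $y$ yields
\[
\E v(S)\le\E v\bigl(\conv(Y\cup\Pi_\nu)\bigr),\qquad\nu=\frac{\sum_i\mu_i}{1-1/n},\qquad\nu(\Bn)\le m .
\]

\emph{Step 2: the core is narrow.} Put $h'=h_n-1/n$, which is positive for large $n$, and $f_i(\theta)=\mu_i\{x:(x,\theta)>h'\}$. If $H_Y(\theta)>h_n$, one of the barycentres has inner product greater than $h_n$ with $\theta$. Since $(x,\theta)\le h'+1_{\{(x,\theta)>h'\}}$ on $\Bn$, it follows that $f_i(\theta)\ge n^{-2}$ for some $i$. Next,
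\[
\int f_i^2\,d\sigma=\iint\sigma\{\theta:(x,\theta)>h',\ (x',\theta)>h'\}\,d\mu_i(x)\,d\mu_i(x').
\]
By the SmAC condition for balls of radius $A$, the pairs with $\|x-x'\|\le A$ have measure at most $CB^n$. Any other pair has a midpoint of norm at most $a_0=\sqrt{1-A^2/4}<1$. Markov's inequality now gives
\[
\sigma\{H_Y>h_n\}\le n^4M\bigl(CB^n\Phi(h')+\Phi(h'/a_0)\bigr)=o(1/n).
\]
Here $M\Phi(h')=O(n)$ by Lemma~\ref{l:cap}(b), and $M\Phi(h'/a_0)$ is exponentially small because $h'/a_0\to s/a_0>s$.

\emph{Step 3: volume.} Let $\beta$ be a probability measure with support $Y$, and consider the bodies $Z_t$ of the measure $\nu+L\beta$, where $L>0$. They lie in $\Bn$. If $H_Y(\theta)\le h_n$, then $\beta$ contributes nothing to \eqref{supp} at $h=h_n$. By \eqref{ury},
\[
v(Z_t)^{1/n}\le h_n+\frac mt\,\E(u-h_n)_++\sigma\{H_Y>h_n\}.
\]
Lemma~\ref{l:cap}(c), Lemma~\ref{l:gamma} and Proposition~\ref{p:poisson} give $\E v(\Pi_{\nu+L\beta})\le(1+o(1))W(m)$, uniformly in $L$. As $L\to\infty$, the naturally coupled polytopes $\Pi_{\nu+L\beta}$ increase to a convex set whose closure is $\conv(Y\cup\Pi_\nu)$. Monotone convergence, Step~1 and $W(m)\sim W(M)$ finish the proof.
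\end{proof}

\begin{theorem}\label{th:ind}
Let $M\sim\tau M_n$. Any $M$ independent points satisfying the SmAC condition are linearly separable with probability at least $\exp(-\tau^\kappa)-o(1)$, uniformly over their distributions.
\end{theorem}
\begin{proof}
By Proposition~\ref{p:ind} and \eqref{limits}, $M\E p(S)\le\tau^\kappa+o(1)$. As before, $n^2p^*\to0$. Apply Proposition~\ref{p:thin}.
\end{proof}

\section{The least separable data}\label{s:sharp}

In this section $A<B$. When $A^2+B^2<1$, the worst distribution puts almost all its mass next to the unit sphere, to make the convex hull large. It puts the remaining mass inside that hull, at the highest permitted density. So we first have to locate the hull.

For large $n$, let $\Omega=\{x:\ell_n\le\|x\|\le1\}$ be the layer with $v(\Omega)=r^n/C$. Its width $1-\ell_n$ is exponentially small. Write $U_D$ for the uniform distribution on a set $D$.

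\begin{proposition}\label{p:layer}
Let $m$ have base $b$, let $\nu=mU_\Omega$, and define $R_*$ by $R_*^n=\E v(\Pi_\nu)$. Then $R_*^n\sim W(m)$. Moreover, an independent uniform point of $R_*\Bn$ belongs to $\Pi_\nu$ with probability tending to $1$.
\end{proposition}
\begin{proof}
\emph{Step 1: volume.} Let $\Psi(h)$ be the $U_\Omega$-measure of a half-space at distance $h\ge0$ from the origin. Since $\Phi(h/\ell_n)\le\Psi(h)\le\Phi(h)$, Lemma~\ref{l:cap}(b) holds for $\Psi$, and $m\int_{h_n}^1\Psi\sim kh_n$ by dominated convergence. By \eqref{supp}, $Z_t$ is a ball of radius
\[
R(t)=\min_{h\ge0}\Bigl[h+\frac mt\int_h^\infty\Psi\Bigr].
\]
The choice $h=h_n$ shows that Lemma~\ref{l:gamma} applies to $R$. If $t/n\to1$, the minimiser solves $m\Psi(h)=t$ and so equals $h_n+o(1/n)$. Then $R(t)=h_n(1+(k+o(1))/n)$. Since $T/n\to1$ in probability, Proposition~\ref{p:poisson} and Lemma~\ref{l:gamma} give $R_*^n\sim W(m)$. In particular,
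\begin{equation}\label{Rstar}
R_*^2=h_n^2+\frac{2(1-s^2)}n+o(1/n).
\end{equation}

\emph{Step 2: second moment.} Let $\varphi(x)=\Pp(x\in\Pi_\nu)$, and let $X$ have density $\varphi/R_*^n$ with respect to $v$. The decomposition behind \eqref{facet} shows that $X$ can be sampled in three stages:
\begin{itemize}
\item choose $z$ with density proportional to $e^{-q}\det\nabla^2\psi$;
\item choose $x_1,\dots,x_n\in L_z$ with density proportional to $\det(x_1,\dots,x_n)^2\prod_i\rho(x_i)$;
\item choose $X$ uniformly in $\conv\{0,x_1,\dots,x_n\}$.
\end{itemize}

Fix $z$. Put $h=1/\|z\|$ and $x_i=h^2z+\xi_i$, so that $\xi_i\perp z$ and $\|\xi_i\|^2\le1-h^2$. In the variable $\xi$, the normalised restriction $\chi$ of $\rho$ to $L_z$ is rotation invariant, with covariance $\varsigma^2I$, say. The constant $1$ and the coordinates of $\xi/\varsigma$ are orthonormal in $L^2(\chi)$. Hence $\xi_1,\dots,\xi_n$ form the determinantal process with projection kernel $\mathcal K(\xi,\xi')=1+(\xi,\xi')/\varsigma^2$. The joint density of $\xi_1,\xi_2$ with respect to $\chi\otimes\chi$ is thus proportional to
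\[
\mathcal K(\xi_1,\xi_1)\mathcal K(\xi_2,\xi_2)-\mathcal K(\xi_1,\xi_2)^2
\]
(see \cite{HKPV}). The part of this expression that is odd in $\xi_1$ equals $-2(\xi_1,\xi_2)/\varsigma^2$. So the inner product $(\xi_1,\xi_2)$ has non-positive mean.

The barycentric coordinates of $X$ satisfy $\E\lambda_i\lambda_j=(1+1_{\{i=j\}})/((n+1)(n+2))$. Therefore
\begin{equation}\label{second}
\E\bigl[\|X\|^2\mid z\bigr]\le\frac n{n+2}\Bigl(h^2+\frac{2(1-h^2)}{n+1}\Bigr).
\end{equation}

We now average over $z$, using $q(z)=m\Psi(h)$. Fix $\gamma\in(0,1)$. If $q(z)>\gamma n$, then $h-h_n\le(k\log(1/\gamma)+o(1))/n$ by Lemma~\ref{l:cap}(b). On the other hand, \eqref{MA} and the monotonicity of $K_t$ give
\[
R_*^n\,\Pp(q(z)\le\gamma n)=\frac1{n!}\int_0^\infty e^{-t}v(K_{\min\{t,\gamma n\}})\,dt\le2\,\E[R(T)^n;\,T<\gamma n+1].
\]
So $\Pp(q(z)\le\gamma n)$ is exponentially small, by Lemma~\ref{l:gamma}. Letting $\gamma\to1$, we get $\E(h-h_n)_+=o(1/n)$. The right side of \eqref{second} is increasing and $2$-Lipschitz in $h\in[0,1]$. With \eqref{Rstar}, this gives
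\[
\E\|X\|^2\le\frac n{n+2}R_*^2+o(1/n).
\]

\emph{Step 3: comparison with the ball.} The functions $\varphi$ and $1_{R_*\Bn}$ have equal integrals, and $0\le\varphi\le1$. Hence
\[
\int|\varphi-1_{R_*\Bn}|\,\bigl|\|x\|^2-R_*^2\bigr|\,dv=R_*^n\Bigl(\E\|X\|^2-\frac n{n+2}R_*^2\Bigr)=o(R_*^n/n).
\]
For fixed $\varepsilon>0$, the part of $R_*\Bn$ where $R_*^2-\|x\|^2\le\varepsilon/n$ has $v$-measure $O(\varepsilon R_*^n)$. On the remaining part, the integral of $1-\varphi$ is $o(R_*^n)$. Thus $\int_{R_*\Bn}(1-\varphi)\,dv=o(R_*^n)$.
\end{proof}

Let $\mathcal F(n,M)$ be the supremum, over all SmAC distributions of $M$ points in $\R^n$, of the probability that the points are not linearly separable. Let $\mathcal F^{\rm ind}(n,M)$ and $\mathcal F^{\rm iid}(n,M)$ be the same suprema over independent and over i.i.d.\ points.

\begin{theorem}[Sharp general stochastic separation theorem]\label{th:main}
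Let $0<A<B<1$ and $C>0$. Let $M_n$ and $\kappa$ be given by \eqref{crit}, and let $M/M_n\to\tau\in(0,\infty)$. Then
\[
\lim\mathcal F^{\rm iid}(n,M)=\lim\mathcal F^{\rm ind}(n,M)=1-\exp(-\tau^\kappa)
\]
and
\[
1-\exp(-\tau^\kappa)\le\liminf\mathcal F(n,M)\le\limsup\mathcal F(n,M)\le1-\exp(-e^{\kappa-1}\tau^\kappa).
\]
In particular, $\mathcal F(n,M)\to1-e^{-\tau}$ if $A^2+B^2\ge1$.
\end{theorem}
\begin{proof}
The upper bounds are Theorems~\ref{th:dep} and~\ref{th:ind}. It remains to find i.i.d.\ examples. We use Wendel's theorem \cite{Wen}: the convex hull of $N$ i.i.d.\ points with an even density misses the origin with probability $2^{1-N}\sum_{j<n}\binom{N-1}j$. This tends to zero when $N/n\to\infty$.

\emph{The case $A^2+B^2\ge1$.} Put $\alpha=CB^n-A^n$, which lies in $(0,1)$ for large $n$. Let $\mu$ be the sum of $(1-\alpha)U_{\Bn}$ and an atom of mass $\alpha$ at $0$. A set with $v(S)\le A^n$ has $\mu(S)\le\alpha+A^n=CB^n$, so the SmAC condition holds. Since $M\alpha\to\tau$, the sample contains $0$ with probability tending to $1-e^{-\tau}$. With probability tending to $1$, the convex hull of its non-zero points contains $0$.

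\emph{The case $A^2+B^2<1$.} Apply Proposition~\ref{p:layer} with $m=M-M^{2/3}$, and put
\[
\alpha=C(R_*/r)^n,\qquad\mu=(1-\alpha)U_\Omega+\alpha U_{R_*\Bn}.
\]
By \eqref{limits}, $m\alpha\to\tau^\kappa$. The two components have disjoint supports for large $n$, since $R_*\to s<1$. So the density of $\mu$ with respect to $v$ is at most $Cr^{-n}$, and the SmAC condition holds.

Take the first $N$ terms of an i.i.d.\ sequence with law $\mu$, where $N$ is an independent Poisson variable with mean $m/(1-\alpha)=m+O(1)$. Then $\Pp(N\le M)\to1$. These points form two independent Poisson processes. The outer one has intensity $\nu=mU_\Omega$, and the inner one has intensity $\frac{m\alpha}{1-\alpha}U_{R_*\Bn}$.

The inner process is non-empty with probability tending to $1-\exp(-\tau^\kappa)$. Given this, its first point lies in $\Pi_\nu$ with probability tending to $1$, by Proposition~\ref{p:layer}. By Wendel's theorem, with probability tending to $1$, $\Pi_\nu$ is the convex hull of the outer points alone. When all these events occur, the first $M$ points are not linearly separable.
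\end{proof}

\begin{corollary}
Let $A<B$ and $0<\delta<1$. Let $M_\delta(n)$ be the largest $M$ with $\mathcal F(n,M)\le\delta$. Then
\[
e^{-1+1/\kappa}-o(1)\le\frac{M_\delta(n)}{\bigl(\log\frac1{1-\delta}\bigr)^{1/\kappa}M_n}\le1+o(1).
\]
With $\mathcal F^{\rm ind}$ or $\mathcal F^{\rm iid}$ in place of $\mathcal F$, the ratio tends to $1$. In particular, the base in Theorem~\ref{th:base} cannot be increased, even for i.i.d.\ points.
\end{corollary}
\begin{proof}
Solve the bounds of Theorem~\ref{th:main} for $\tau$, and note that $\mathcal F^{\rm iid}(n,M)$ is non-decreasing in $M$.
\end{proof}

\section{Summary}

\begin{itemize}
\item The general stochastic separation theorem holds for every $n\ge2$ with base $\min\{1/B,\sqrt{1+A^2/B^2}\}$ and an explicit prefactor. This base is optimal for all $A<B$.
\item The circle $A^2+B^2=1$ divides two mechanisms of failure. On and outside it, the capacity is set by the exceptional probability $CB^n$. Inside it, the capacity is set by the volume of the convex hull, and the factor $n^{3/(2+2r^2)}$ appears.
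\item Allowing independent points to have different distributions costs nothing asymptotically. Allowing dependence costs at most a factor $e$ in the sample size.
\end{itemize}

\section{Conclusion and outlook}

For $A<B$, the number of situations that linear correctors are guaranteed to handle under the SmAC condition is now known up to a constant factor, and asymptotically for independent data. Two points remain unsettled here. For dependent data with $A^2+B^2<1$, our bounds on the capacity differ by the factor $e^{1/(1+r^2)}$. Removing $e^k$ from Proposition~\ref{p:poly} would close this gap. In the boundary case $A=B$, Theorems~\ref{th:base}--\ref{th:ind} remain valid, but we do not claim that they are sharp.

Our theorems concern the existence of separating hyperplanes. They also provide a benchmark for Fisher's discriminant and other one-shot rules, since no linear rule can exceed this capacity on the whole SmAC class.

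\end{document}
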